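\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\npred}{\mathrm{npred}}
\newcommand{\tpred}{\mathrm{tpred}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\diag}{\mathrm{diag}}

\title{The Trust-Region Interior-Point Method Can Fail on a Convex Problem, While Its Cubic Regularisation Converges without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composite-step interior-point methods are a standard tool for nonlinear inequality constrained optimization. The trust-region method of Byrd, Gilbert and Nocedal is known to converge when the active constraint gradients are linearly independent at its limit points. We show that this hypothesis cannot be weakened to Slater's condition, even for convex problems. We construct a convex polynomial problem in three variables on which the method accepts every step and converges, from an open set of starting points, to a feasible point that is not a Fritz John point. The subproblems are solved exactly, and exact Hessians are allowed. The same problem defeats the primal line-search method and the method that solves one cubic regularisation subproblem per iteration. In contrast, we prove that no constraint qualification is needed when the normal and tangential steps are regularised separately by cubics. That algorithm finds an unscaled $\epsilon$-KKT point or a certificate of local infeasibility in $O(\epsilon^{-8})$ iterations, and an $\epsilon$-KKT point in $O(\epsilon^{-4})$ iterations under a Mangasarian--Fromovitz condition. It solves our example from every starting point.
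\end{abstract}

\noindent\textbf{Keywords:} Nonlinear constrained optimization, Interior-point method, Trust region, Adaptive regularisation using cubics, Constraint qualification, Global convergence

\section{Introduction}

Models with nonlinear inequality constraints arise throughout engineering, control and economics, and a general-purpose solver is expected to handle them from an arbitrary starting point. This paper is concerned with the problem
\begin{equation}\label{ori}
\underset{x}{\text{minimize}}\quad f(x)\qquad \text{subject to}\quad g(x)\le 0,
\end{equation}
in which $f:\R^n\to\R$ and $g:\R^n\to\R^m$ are continuously differentiable.

Interior-point methods with slack variables have been applied to \eqref{ori} since the 1990s, and examples of failure have shaped their design. Vanderbei and Shanno \cite{VS} carried the line-search methods of linear programming over to nonconvex problems. W\"achter and Biegler \cite{WB} gave a nonconvex example on which a large class of such methods stalls at an infeasible nonstationary point. Related failures are studied in \cite{BMN,Leyffer,SF}. The trust-region method of Byrd, Gilbert and Nocedal \cite{BGN}, which underlies the solver in \cite{BHN}, splits each step into a normal and a tangential part and is immune to that example. Its convergence theorem has three outcomes: the iterates approach an infeasible stationary point, or they solve the barrier problem, or they have a feasible limit point at which the linear independence constraint qualification (LICQ) fails. The third outcome says nothing about optimality. We know of no earlier result that decides whether it is a real failure on well-posed problems.

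Later work changed the algorithm. Curtis et al.\ \cite{CGRT,CSW} placed additional bounds on the normal step. Chen and Goldfarb \cite{CG}, Liu and Dai \cite{LD}, and Hinder and Ye \cite{HY1} designed penalty, relaxation and one-phase methods whose guarantees need no constraint qualification. Iteration bounds without a constraint qualification are known for two-phase methods \cite{BGMST1}, for a log barrier method with feasible start \cite{HY2}, and for a feasible-direction method \cite{LM}.

Adaptive regularisation using cubics (ARC) \cite{CGT2,NP} is the main alternative to trust regions. Pei, Guo and Zhu \cite{PGZ} replaced both trust regions of \cite{BGN} by cubic terms and called the resulting algorithm ARCBIP. Their convergence theorem has the same three outcomes, so it does not distinguish the two approaches. They pose two further problems: to determine the complexity of ARCBIP, and to replace its two subproblems by one. Recent complexity results for related composite-step methods treat equality constraints \cite{DO}, or assume a uniform lower bound on the singular values of the scaled Jacobian \cite{PLFLZ}.

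In this paper we show that the two approaches differ in whether they converge at all. There are three results. First, the third outcome is a real failure of the trust-region method. On a convex polynomial problem with a Slater point, it converges from an open set of starting points to a point that is not a Fritz John point (Theorem~\ref{failure}). Unlike in \cite{WB}, the problem is convex, the limit is feasible, and no step is shortened or rejected. Second, the method with one cubic subproblem fails on the same example, for every sequence of regularisation parameters. Third, a slight modification of ARCBIP has no third outcome. It has polynomial complexity and generates approximate KKT points without any constraint qualification (Theorems~\ref{complexity} and~\ref{overall}), although its penalty parameter may be unbounded.

The plan of the paper is the following. Section~2 states the algorithms. Section~3 analyses the cubic method, Section~4 presents the counterexample, and Section~5 concludes. The lemmas are proved in Appendix~A.

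We write $\|\cdot\|$ for the Euclidean norm, $y^{(i)}$ for the components of a vector $y$, and $e$ for the vector of ones. Also $Y=\diag(y)$, $g^+=\max\{g,0\}$ componentwise, and $A(x)=(\nabla g^{(1)}(x),\dots,\nabla g^{(m)}(x))$. A subscript $k$ denotes evaluation at the $k$-th iterate.

\section{Composite-Step Interior-Point Methods for Inequality Constrained Optimization}

All methods in this paper work with the barrier problem
\begin{equation}\label{barr}
\underset{x,\;y>0}{\text{minimize}}\quad f(x)-\mu\sum_{i=1}^m\ln y^{(i)}\qquad\text{subject to}\quad g(x)+y=0 .
\end{equation}
Steps are written in scaled variables: $p=(p_x,p_y)$ stands for the trial point $(x_k+p_x,\,y_k+Y_kp_y)$. We put
\[
c_k=g_k+y_k,\qquad J_k=\begin{pmatrix}A_k^T&Y_k\end{pmatrix},\qquad
G_k=\begin{pmatrix}\nabla f_k\\-\mu e\end{pmatrix},\qquad W_k=\diag(B_k,\mu I),
\]
where the symmetric matrix $B_k$ is the Hessian of the Lagrangian in $x$ or an approximation of it. The matrix $J_k$ has full row rank. Let $P_k$ be the orthogonal projector onto its null space, and let $\lambda_k=-(J_kJ_k^T)^{-1}J_kG_k$ be the least-squares multiplier. Then
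\begin{equation}\label{proj}
P_kG_k=\begin{pmatrix}\nabla f_k+A_k\lambda_k\\ Y_k\lambda_k-\mu e\end{pmatrix}.
\end{equation}
Progress is measured by
\[
\theta_k=\|c_k\|,\qquad \psi_k=\|J_k^Tc_k\|,\qquad \pi_k=\|P_kG_k\|,\qquad E_k(\mu)=\max\{\pi_k,\theta_k\}.
\]

\subsection{Solving Barrier Problems}

Fix $\xi,\tau\in(0,1)$ and $\gamma_n,\gamma_t\in(0,1]$. The two subproblems below are those of \cite{PGZ}.

\subsubsection{Computation of Normal Step}

The normal step $n_k$ is a feasible point of
\begin{equation}\label{normal}
\underset{n}{\text{minimize}}\quad \frac12\|c_k+J_kn\|^2+\frac{\sigma_k}{3\xi^3}\|n\|^3\qquad\text{subject to}\quad n_y\ge-\xi\tau e .
\end{equation}

\noindent(a) \emph{Normal Cauchy decrease condition.} The step $n_k$ reduces the objective of \eqref{normal} by at least $\gamma_n$ times the largest reduction attained at a feasible nonnegative multiple of $-J_k^Tc_k$.

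\subsubsection{Computation of Tangential Step}

The tangential step $t_k$ is a feasible point of
\begin{equation}\label{tangential}
\begin{aligned}
\underset{t}{\text{minimize}}\quad& (G_k+W_kn_k)^Tt+\frac12t^TW_kt+\frac{\sigma_k}{3}\|t\|^3\\
\text{subject to}\quad& J_kt=0,\qquad (n_k+t)_y\ge-\tau e .
\end{aligned}
\end{equation}

\noindent(b) \emph{Tangential Cauchy decrease condition.} The step $t_k$ reduces the objective of \eqref{tangential} by at least $\gamma_t$ times the largest reduction attained at a feasible nonnegative multiple of $-P_k(G_k+W_kn_k)$.

Exact solutions satisfy (a) and (b), and so do the solutions of the two one-dimensional problems.

\subsubsection{Merit Function}

The merit function is $\phi(x,y;\nu)=f(x)-\mu\sum_i\ln y^{(i)}+\nu\|g(x)+y\|$. Its decrease from $(x_k,y_k)$ to the trial point, with $\nu=\nu_k$, is denoted by $\ared_k$. For $p_k=n_k+t_k$ we define
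\begin{gather*}
\npred_k=\theta_k-\|c_k+J_kn_k\|,\qquad \tpred_k=-(G_k+W_kn_k)^Tt_k-\tfrac12t_k^TW_kt_k,\\
\chi_k=-G_k^Tn_k-\tfrac12n_k^TW_kn_k,\qquad \pred_k=\tpred_k+\chi_k+\nu_k\npred_k,
\end{gather*}
and $\rho_k=\ared_k/\pred_k$. Given $\delta\in(0,1)$, let $\tilde\nu_k=-(\tpred_k+\chi_k)/((1-\delta)\npred_k)$. If $\theta_k=0$, then $n_k=0$ and we take $\tilde\nu_k=0$. The update
\begin{equation}\label{nu}
\nu_k=\begin{cases}\nu_{k-1}&\text{if }\tilde\nu_k\le\nu_{k-1},\\ \max\{\tilde\nu_k,1.5\nu_{k-1}\}&\text{otherwise}\end{cases}
\end{equation}
ensures that $\pred_k\ge\delta\nu_k\npred_k$. In particular, $\pred_k>0$ whenever $E_k(\mu)>0$.

\subsection{Description of the Algorithm}

\noindent\textbf{Algorithm 1 (composite-step cubic regularisation).}
Choose $x_0$ and $y_0>0$ with $c_0\ge0$. Choose $\mu_0,\nu_{-1}>0$, $\sigma_0\ge\sigma_{\min}>0$, $0<\eta_1\le\eta_2<1$, $0<\gamma_3<1<\gamma_1<\gamma_2$, $a\in(0,1)$ and $\gamma_\mu\in(0,\frac12]$. Set $k=j=0$.
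\begin{description}
\item[Step 1.] While $E_k(\mu_j)\le a\mu_j$, set $k_j=k$, choose $\mu_{j+1}\in[\gamma_\mu\mu_j,\mu_j/2]$, and increase $j$ by one.
\item[Step 2.] With $\mu=\mu_j$, compute $n_k$ and $t_k$ satisfying (a) and (b). Update $\nu_k$ by \eqref{nu}.
\item[Step 3.] If $\rho_k\ge\eta_1$, the iteration is successful: set $x_{k+1}=x_k+p_x$ and $y_{k+1}=\max\{y_k+Y_kp_y,\,-g(x_{k+1})\}$. Otherwise keep the current point.
\item[Step 4.] Choose
\[
\sigma_{k+1}\in\begin{cases}[\max\{\sigma_{\min},\gamma_3\sigma_k\},\sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}
\]
Increase $k$ by one and return to Step 1.
\end{description}

Algorithm 1 is ARCBIP with three changes to the inner iteration. Step 3 includes the slack reset of \cite{BGN}, which keeps $c_k\ge0$ and cannot increase $\phi$. The cubic terms are left out of the predicted reductions, as in \cite{BGMST2}. The Cauchy direction in (b) is taken in the scaled variables. The adaptive barrier rule of \cite{PGZ} is admissible in Step 1 once it is bounded below by $\gamma_\mu\mu_j$.

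\subsection{Three Related Methods}\label{related}

For the methods in this subsection $\mu$ is fixed, and we allow the more general model
\[
Q_k(p)=G_k^Tp+\tfrac12p_x^TB_kp_x+\tfrac{\mu}{2}p_y^T\Omega_kp_y .
\]
Here $\Omega_k$ is any diagonal matrix with entries $w^{(i)}\in[1/\gamma,\gamma]$, for a fixed $\gamma\ge1$. The choice $\Omega_k=I$ is the primal model, and other choices include safeguarded primal-dual models.

\begin{description}
\item[(TR)] \emph{The trust-region method of \cite{BGN}, with exact subproblem solutions.} The normal step $n_k$ is the least-norm minimizer of $\|c_k+J_kn\|$ subject to $\|n\|\le\xi\Delta_k$ and $n_y\ge-\xi\tau e$. The step $p_k$ minimizes $Q_k$ subject to $J_kp=J_kn_k$, $\|p\|\le\Delta_k$ and $p_y\ge-\tau e$. After an accepted step, $\Delta_{k+1}\ge\Delta_k$.
\item[(SC)] \emph{The single cubic subproblem suggested in \cite{PGZ}.} For some $\sigma_k\ge0$, the step solves
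\begin{equation}\label{single}
\underset{p}{\text{minimize}}\quad Q_k(p)+\frac{\sigma_k}{3}\|p\|^3\qquad\text{subject to}\quad c_k+J_kp=0,\quad p_y\ge-\tau e .
\end{equation}
\item[(LS)] \emph{The primal line-search method.} Here $\Omega_k=I$, and $p_k$ minimizes $Q_k$ subject to $c_k+J_kp=0$. The first trial step length is the largest one in $(0,1]$ allowed by the fraction to the boundary rule.
\end{description}

The predicted reduction is $\pred_k=\nu_k(\theta_k-\|c_k+J_kp_k\|)-Q_k(p_k)$, from which (SC) may also subtract its cubic term. We allow any rule for $\nu_k$ that makes $\pred_k$ positive, such as \eqref{nu}. Methods (TR) and (SC) accept a step if $\ared_k\ge\eta\,\pred_k$. Method (LS) applies the Armijo test to $\phi$ with constant $\eta$. Each method may use the slack reset.

\section{Global Convergence of the Cubic Method}

The following assumptions are essentially those of \cite{BGN,PGZ}. They include no constraint qualification.

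\medskip
\noindent\textbf{(AS1)}\quad $\nabla f$ and $A$ are Lipschitz continuous on a convex set that contains all iterates and trial points.

\medskip
\noindent\textbf{(AS2)}\quad $f_k\ge f_{\rm low}$ for all $k$, and $\{\nabla f_k\}$, $\{g_k\}$, $\{A_k\}$ and $\{B_k\}$ are bounded.

\medskip
In this section $X\lesssim X'$ means $X\le CX'$. The constant $C$ depends only on $m$, the initial data, the parameters of the algorithm, and the constants in the assumptions in force.

\subsection{Preliminary Results}

The first lemma adapts an argument of \cite{BGN}.

\begin{lemma}\label{lsum}
Under (AS2), $\|y_k\|\lesssim1$ for all $k$, and $\sum_{k\ \mathrm{successful}}\pred_k/\nu_k\lesssim1$.
\end{lemma}

Define $\hat\pi_k=\|P_k(G_k+W_kn_k)\|$ and $\ell_k(z)=z\min\{z,\sqrt{z/\sigma_k}\}$ for $z\ge0$.

\begin{lemma}\label{lcauchy}
Under (AS2), $|\chi_k|\lesssim\|n_k\|$ and
\begin{gather}
\theta_k\npred_k\gtrsim\sigma_k\|n_k\|^3+\ell_k(\psi_k),\qquad \tpred_k\gtrsim\ell_k(\hat\pi_k),\label{decrease}\\
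\|n_k\|^2\lesssim\psi_k/\sigma_k,\qquad \|t_k\|^2\lesssim\hat\pi_k/\sigma_k+\sigma_k^{-2}.\label{lengths}
\end{gather}
If (AS1) also holds, then $\pred_k-\ared_k\lesssim\nu_k\|p_k\|^2$.
\end{lemma}

The term $\sigma_k\|n_k\|^3$ in \eqref{decrease} has no counterpart in (TR). It says that a long normal step must reduce the infeasibility substantially, however ill-conditioned $J_k$ is. A short normal step, on the other hand, costs less than the tangential step gains. The next subsection makes this precise.

\subsection{Control of the Penalty Parameter}

For $\epsilon\in(0,1]$ and $\Gamma\ge1$, consider the inequalities
\begin{equation}\label{control}
-\chi_k\le\tfrac12\tpred_k+\Gamma\npred_k,\qquad \tpred_k+\Gamma\npred_k\gtrsim\ell_k(\epsilon).
\end{equation}

\begin{lemma}\label{lcontrol}
Let (AS2) hold, let $\epsilon,\epsilon_c\in(0,1]$, and suppose that $\max\{\pi_k,\theta_k\}>\epsilon$. Then \eqref{control} holds in each of the following cases, with a sufficiently large constant $C$.
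\begin{enumerate}
\item[(i)] $\theta_k\le\epsilon$ or $\psi_k\ge\epsilon_c\theta_k$, and $\Gamma=C\max\{\epsilon^{-3},\ \epsilon^{-1/3}\epsilon_c^{-4/3},\ \epsilon\epsilon_c^{-2}\}$.
\item[(ii)] $\psi_k\gtrsim\theta_k$, and $\Gamma=C/\epsilon$.
\item[(iii)] $\psi_k\gtrsim\theta_k\gtrsim\|n_k\|$, and $\Gamma=C$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lcount}
Let (AS1)--(AS2) hold. If \eqref{control} holds for all $k<K$ with the same $\epsilon$ and $\Gamma$, then $K\lesssim\Gamma^2\epsilon^{-2}$.
\end{lemma}

\subsection{Convergence Results}

\begin{theorem}\label{complexity}
Let (AS1)--(AS2) hold and $0<\epsilon\le1/\sqrt m$. Within $O(\epsilon^{-8})$ iterations, Algorithm 1 reaches an iterate $x_k$ with one of the following properties.
\begin{enumerate}
\item[(I)] There is $\lambda>0$ such that
\[
\|\nabla f_k+A_k\lambda\|\le\epsilon,\qquad \|g_k^+\|\le\epsilon,\qquad -\lambda^{(i)}g_k^{(i)}\le\epsilon\quad(1\le i\le m).
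\]
\item[(II)] There is $\hat\lambda\ge0$ such that $\hat\lambda^Tg_k>0$ and $\|A_k\hat\lambda\|\le\epsilon\,\hat\lambda^Tg_k$. Consequently $g_k+A_k^Td\le0$ has no solution with $\|d\|<1/\epsilon$.
\end{enumerate}
If $\psi_k\gtrsim\theta_k$ for all $k$, then (I) is reached within $O(\epsilon^{-4})$ iterations. If in addition $\|n_k\|\lesssim\theta_k$ for all $k$, then (I) is reached within $O(\epsilon^{-2})$ iterations.
\end{theorem}

\begin{proof}
Follow the run until it completes the first barrier problem with $\mu_j\le\epsilon/2$. Every barrier parameter used up to then is at least $\underline\mu=\min\{\mu_0,\gamma_\mu\epsilon/2\}$. Put $\epsilon'=a\underline\mu$, so that $\epsilon\lesssim\epsilon'\le\epsilon/2$. Every iteration in this part of the run has $\max\{\pi_k,\theta_k\}>\epsilon'$.

Apply Lemma~\ref{lcontrol}(i) with tolerances $\epsilon'$ and $\epsilon_c=\epsilon'^2$, which gives $\Gamma=C\epsilon'^{-3}$. By Lemma~\ref{lcount}, within $O(\epsilon^{-8})$ iterations either that barrier problem is completed, or some iterate has $\theta_k>\epsilon'$ and $\psi_k<\epsilon'^2\theta_k$.

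In the first case, \eqref{proj} gives $\|\nabla f_k+A_k\lambda_k\|\le a\mu_j$ and
\begin{equation}\label{compl}
(1-a)\mu_j\le y_k^{(i)}\lambda_k^{(i)}\le(1+a)\mu_j .
\end{equation}
Since $-y_k\le g_k\le c_k$ and $\theta_k\le a\mu_j$, property (I) holds with $\lambda=\lambda_k$.

In the second case, let $\hat\lambda=c_k/\theta_k\ge0$. Both $\|A_k\hat\lambda\|$ and $\|Y_k\hat\lambda\|$ are at most $\epsilon'^2$. Hence
\[
\hat\lambda^Tg_k=\theta_k-\hat\lambda^Ty_k\ge\epsilon'-\sqrt m\,\epsilon'^2\ge\epsilon'/2,
\]
and (II) follows. The last two assertions follow in the same way from parts (ii) and (iii) of Lemma~\ref{lcontrol}.
\end{proof}

\begin{remark}\label{mfcq}
The certificate in (II) is of the type used in \cite{HY1}. The condition $\psi_k\gtrsim\theta_k$ is a Mangasarian--Fromovitz constraint qualification (MFCQ). It holds if the iterates lie in a compact set on which no nonzero $\lambda\ge0$ supported on $\{i:g^{(i)}(x)\ge0\}$ satisfies $A(x)\lambda=0$. Indeed, if $\psi_k/\theta_k\to0$ along a subsequence, then a limit $\lambda$ of $c_k/\theta_k$ satisfies $A\lambda=0$ and $Y\lambda=0$, while $g\ge-y$. For convex constraints with a Slater point, the condition holds on every compact set. The further condition $\|n_k\|\lesssim\theta_k$ holds, for example, if $n_k$ lies in the range of $J_k^T$ and the singular values of $J_k$ are bounded away from zero.
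\end{remark}

A feasible point $\hat x$ satisfies the constant positive linear dependence condition (CPLD) if every set of active gradients that is positively dependent at $\hat x$ stays linearly dependent near $\hat x$. MFCQ implies CPLD. CPLD also holds when equality constraints satisfying LICQ are written as pairs of inequalities, although \eqref{barr} is then infeasible. We use the following result of \cite{AHM,QW}. Suppose that $x_j\to\hat x$, $\lambda_j\ge0$, $\nabla f(x_j)+A(x_j)\lambda_j\to0$, and $\lambda_j^{(i)}\to0$ for the constraints inactive at $\hat x$. If $\hat x$ is feasible and satisfies CPLD, then it is a KKT point.

\begin{theorem}\label{overall}
Under (AS1)--(AS2), one of the following occurs.
\begin{enumerate}
\item[(I)] Some barrier problem is never completed. Then along a subsequence $A_kg_k^+\to0$, while $\|g_k^+\|$ stays bounded away from zero.
\item[(II)] Every barrier problem is completed. Then every limit point of $\{x_{k_j}\}$ is feasible, and it is a KKT point if it satisfies CPLD.
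\end{enumerate}
If $f$ and all $g^{(i)}$ are convex, \eqref{ori} is feasible and $\{x_k\}$ is bounded, then (II) occurs and every limit point of $\{x_{k_j}\}$ is a global minimizer. No constraint qualification is needed for this conclusion.
\end{theorem}

\begin{proof}
Suppose that barrier problem $j$ is never completed. Regard its first iterate as the starting point and put $\epsilon=\min\{1,a\mu_j\}$. For every $\epsilon_c\in(0,1]$, Lemmas~\ref{lcontrol}(i) and~\ref{lcount} give an iterate with $\theta_k>\epsilon$ and $0<\psi_k<\epsilon_c\theta_k$. Letting $\epsilon_c\to0$, we obtain a subsequence on which $\theta_k>\epsilon$, $A_kc_k\to0$ and $Y_kc_k\to0$. Since
\[
0\le c_k^{(i)}-(g_k^{(i)})^+=\min\{y_k^{(i)},c_k^{(i)}\}\le\big(y_k^{(i)}c_k^{(i)}\big)^{1/2},
\]
we have $c_k-g_k^+\to0$ on this subsequence. This proves (I).

Otherwise $\mu_j\to0$, and at $k=k_j$ we have \eqref{compl}, $\|g_k^+\|\le a\mu_j$ and $\|\nabla f_k+A_k\lambda_k\|\le a\mu_j$. A limit point $\hat x$ is therefore feasible. If $g^{(i)}(\hat x)<0$, then $y_k^{(i)}\ge-g_k^{(i)}$ stays away from zero along the corresponding subsequence, so $\lambda_k^{(i)}\to0$. The result quoted above gives (II).

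In the convex case, let $\bar x$ be feasible. Then
\[
0\ge(g_k^+)^Tg(\bar x)\ge\|g_k^+\|^2+(A_kg_k^+)^T(\bar x-x_k),
\]
which excludes (I). At $k=k_j$, convexity of $f+\lambda_k^Tg$ gives
\[
f(\bar x)\ge f_k+\lambda_k^Tg_k-a\mu_j\|\bar x-x_k\|\ge f_k-2m\mu_j-a\mu_j\|\bar x-x_k\| .
\]
Letting $j\to\infty$ completes the proof.
\end{proof}

\section{Failure of the Related Methods on a Convex Problem}

We now show that Theorem~\ref{overall} has no analogue for the methods of Subsection~\ref{related}. The parameter range below includes the values $\xi=0.8$, $\tau=0.995$ and $\eta=10^{-8}$ used in \cite{PGZ}.

\begin{theorem}\label{failure}
Let $\xi,\tau\in(0,1)$, $0<\eta<\min\{\xi\tau,1/4\}$ and $\gamma\ge1$. There are a problem \eqref{ori} with $n=3$ and a number $\bar\Delta$ with the following properties.
\begin{enumerate}
\item[(I)] The objective is a strongly convex quadratic, the constraints are convex polynomials, and the feasible set is compact. The minimizer $x_*$ satisfies $g(x_*)=-e$. The origin is feasible and is not a Fritz John point.
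\item[(II)] Let $\mu>0$, $a\in(0,1)$ and $\gamma_B\ge0$. Suppose that, for each $k$, either $\|B_k\|\le\gamma_B$ or $B_k=\nabla^2f_k+\sum_i\lambda_k^{(i)}\nabla^2g_k^{(i)}$. There is a nonempty open set $\mathcal Z$ of starting points $(x_0,y_0)$ from which (TR) with $\Delta_0\ge\bar\Delta$, (SC) with any $\sigma_k\ge0$, and (LS) all accept every trial step in full and satisfy
\[
x_k\to0,\qquad \theta_k\to0,\qquad \nu_k\to\infty,\qquad E_k(\mu)>a\mu\ \text{ for all }k .
\]
\end{enumerate}
\end{theorem}

The last inequality shows that the barrier parameter is never reduced.

The mechanism is as follows. Three slacks are very small. This forces the first two variables to follow Newton's method for a pair of homogeneous equations, and they spiral into the origin. At each step of the spiral, one of the other slacks is forced to grow by a large factor. The model $-u+u^2/2$ of $-\ln(1+u)$ increases for $u>1$, so it regards this growth as costly and pushes the iterate towards the boundary. That keeps the three slacks small. The same predicted cost raises $\nu_k$ enough for the step to be accepted. Self-similar orbits and Hermite interpolation are established tools for building examples of this kind; see \cite{Mas} and \cite{CGT1}.

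\subsection{Construction of the Problem}

Fix numbers $\beta,q,q',\eta'$ with
\[
1-\xi\tau<\beta<q<q'<1-\eta'<1-\eta,\qquad q>3/4 .
\]
The map $z\mapsto z(2-z)/q$ has the fixed point $2-q$, where its derivative lies in $(-2/3,0)$. We can therefore fix an open interval $\mathcal I\subset(0,2)$ around $2-q$ whose closure is mapped into $\mathcal I$ and satisfies $1-z>-\tau$.

For an integer $N$, set
\begin{gather*}
T_l=(q/\beta)^{\,l\bmod N}\quad(l\in\mathbf Z),\qquad M=T_{-1}=(q/\beta)^{N-1},\qquad \bar\omega=\frac{16\gamma^2(1+\gamma)^2}{M},\\
m=N+4,\qquad D=4N,\qquad r=q^{1/(D+4)},\qquad \vartheta=\pi/N .
\end{gather*}
We take $N$ large, depending only on the numbers fixed so far and on $\gamma$. Since $M$ grows exponentially with $N$, the quantities $N/M$ and $\sqrt m\,\bar\omega$ are then as small as we wish, and $r^D<q'$.

Write $x=(\zeta,v)\in\mathbf C\times\R$, with $\zeta=R\exp(\mathrm i\alpha)$. If $d\ge D$ is even and $H$ is a trigonometric polynomial in $2\alpha$ of degree at most $2N$, then $h=R^dH(\alpha)$ is a homogeneous polynomial of degree $d$ in the two real coordinates of $\zeta$. Write a step in $\zeta$ as $p_\zeta=\zeta(\kappa_1+\mathrm i\kappa_2)$. Differentiation in polar coordinates gives
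\begin{align}
h^{\lin}:=h+\nabla h^Tp_\zeta&=R^d\big[(1+d\kappa_1)H+\kappa_2H'\big],\label{first}\\
p_\zeta^T\nabla^2h\,p_\zeta&=R^d\big[d(d-1)H\kappa_1^2+2(d-1)H'\kappa_1\kappa_2+(H''+dH)\kappa_2^2\big].\label{second}
\end{align}

Let $\bar\kappa(\alpha)=(r\cos(\vartheta-\alpha)-1,\ r\sin(\vartheta-\alpha))$. This is the step that multiplies $R$ by $r$ and moves the angle from $\alpha$ to $\vartheta$. Put $d_1=D$, $d_2=D+2$ and $L_j=-(1+d_j\bar\kappa_1)/\bar\kappa_2$. For $j=1,2$ define $h_j=R^{d_j}H_j(\alpha)$, where
\[
H_j(\alpha)=1+\frac{L_j(0)}{2N}\sin2N\alpha+\frac{L_j'(0)+L_j(0)^2}{4N^2}(1-\cos2N\alpha).
\]
Then $H_j$ has period $\vartheta$, and
\begin{equation}\label{match}
H_j'(\alpha)/H_j(\alpha)=L_j(\alpha)+O(\alpha^2)\qquad(\alpha\to0).
\end{equation}
For $1\le i\le N$ define $b_i=R^{D+4}V_i(\alpha)$, where
\begin{equation}\label{interp}
V_i(l\vartheta)=0,\qquad V_i'(l\vartheta)=-\frac{q\,T_{i-l-1}}{r\sin\vartheta},\qquad V_i''(l\vartheta)=\Lambda\qquad(l\in\mathbf Z).
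\end{equation}
These are $3N$ Hermite conditions at $N$ distinct values of $2\alpha$ modulo $2\pi$, so they can be met by a trigonometric polynomial in $2\alpha$ of degree at most $2N$. The constant $\Lambda$ is fixed in Lemma~\ref{lhess}. It matters only for exact Hessians.

Finally, let $U=C_U(R^D+R^{D+4})$. The problem is
\begin{equation}\label{example}
\begin{aligned}
\text{minimize}\quad& f=\tfrac12|\zeta|^2+\tfrac12(v-1)^2\\
\text{subject to}\quad& g^{(1)}=U+h_1-v\le0,\qquad g^{(2)}=U+h_2-v\le0,\\
& g^{(3)}=U-h_1-h_2-v\le0,\\
& g^{(3+i)}=U+b_i-v\le0\quad(1\le i\le N),\qquad g^{(m)}=v-2\le0 .
\end{aligned}
\end{equation}
We have $\nabla^2U\succeq C_U(R^{D-2}+R^{D+2})I$, and the Hessians of $h_j$ and $b_i$ are bounded by multiples of $R^{D-2}+R^{D+2}$. We fix $C_U$ so large that all constraints are convex.

\subsection{Analysis of One Iteration}

Let $\omega=y/R^{D+4}$. For $s>0$, let $\mathcal Z_k$ be the open set of all $(x,y)$ with
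\begin{gather*}
0<R<s,\qquad |\alpha-k\vartheta|<s,\qquad |v|<s,\qquad |y^{(m)}-2|<s,\\
0<\omega^{(j)}<\bar\omega\quad(1\le j\le3),\qquad |\omega^{(3+i)}-T_{i-k}|<2\bar\omega\quad(1\le i\le N).
\end{gather*}
The number $s$ is chosen last and is sufficiently small. Constants in $O(\cdot)$ may depend on the problem and on $\gamma$, $\mu$, $a$ and $\gamma_B$. They do not depend on $s$, $k$, $\Omega_k$, $\sigma_k$ or the point of $\mathcal Z_k$.

In the next three lemmas, $(x_k,y_k)\in\mathcal Z_k$. We drop the index $k$ where convenient and mark values at the trial point by a subscript $+$. We write $u=p_y$ and $u'=(u^{(1)},u^{(2)},u^{(3)})$. The index $j$ ranges over $1,2,3$ unless stated otherwise, and $i_*\in\{1,\dots,N\}$ is congruent to $k$ modulo $N$.

\begin{lemma}\label{llin}
For each $u'\in\R^3$ there is exactly one $p$ with $c_k+J_kp=0$. It is affine in $u'$, and
\begin{equation}\label{derivs}
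\frac{\partial(p_x,u^{(m)})}{\partial u^{(j)}}=O(R^3)\,\omega^{(j)},\qquad
\frac{\partial u^{(3+i)}}{\partial u^{(j)}}=\Big(\frac13+O(s)\Big)\frac{\omega^{(j)}}{\omega^{(3+i)}} .
\end{equation}
If $u'\in[-\tau,2\gamma]^3$, then $\kappa=\bar\kappa(0)+O(s)$, $(p_x,u^{(m)})=O(s)$, $\|p\|\le3M$, and
\begin{gather}
R_+=(r+O(s^2))R,\qquad \alpha_+=(k+1)\vartheta+O(s^2),\qquad v_+=2-y_+^{(m)}=O(s^2),\label{spiral}\\
\omega_+^{(3+i)}=T_{i-k-1}+\tfrac13\textstyle\sum_j\omega_+^{(j)}+O(s),\label{saw}\\
M/2\le u^{(3+i_*)}\le2M,\qquad -\xi\tau<u^{(3+i)}<0\quad(i\ne i_*).\label{jump}
\end{gather}
\end{lemma}

\begin{lemma}\label{lhess}
The constant $\Lambda$ can be chosen, depending only on $N$, $\beta$ and $q$, so that the following holds for both choices of $B_k$ in Theorem~\ref{failure}. We have $B_k=B'+\diag(B'',0)$, where $\|B'\|=O(1)$ and $B''$ is a $2\times2$ matrix with $\|B''\|=O(R^{-2})$. Every step of Lemma~\ref{llin} with $u'\in[-\tau,2\gamma]^3$ satisfies $p_x^TB_kp_x\ge-O(s)$. Moreover, $\pi_k>a\mu$.
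\end{lemma}

\begin{lemma}\label{lstep}
For every $\sigma_k\ge0$, problem \eqref{single} has a unique solution $p$. It has $u'\in[-\tau,\gamma]^3$, its trial point lies in $\mathcal Z_{k+1}$, and
\begin{equation}\label{cost}
Q_k(p)\ge\frac{\mu M^2}{16\gamma}.
\end{equation}
Suppose also that $\Omega_k=I$, $\sigma_k=0$, and $qM\omega^{(j)}/3\in\mathcal I$ for all $j$. Then no bound in \eqref{single} is active, $p$ is the unique minimizer of $Q_k$ subject to $c_k+J_kp=0$, and $qM\omega_+^{(j)}/3\in\mathcal I$ for all $j$.
\end{lemma}

\subsection{Convergence to a Nonstationary Point}

\begin{proof}[Proof of Theorem~\ref{failure}]
The mean of the first three constraints in \eqref{example} is $U-v$. Feasible points thus satisfy $U\le v\le2$, and the feasible set is compact. The unconstrained minimizer $x_*=(0,0,1)$ has $g(x_*)=-e$. At the origin, $\nabla f$ and all active constraint gradients equal $(0,0,-1)$, so no nontrivial nonnegative combination of them vanishes. This proves (I).

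Let $\mathcal Z$ consist of the points of $\mathcal Z_0$ with $v<-s/2$, $y^{(m)}>2-v$, and $qM\omega^{(j)}/3\in\mathcal I$ for $j=1,2,3$. The last condition implies $\omega^{(j)}<8/M<\bar\omega$, so $\mathcal Z$ is open and nonempty. Its points have $c_0>0$. Put $\bar\Delta=3M/\xi$. We show by induction that $(x_k,y_k)\in\mathcal Z_k$, that $p_k$ solves \eqref{single}, and that $p_k$ is accepted.

\emph{The step.} For (SC), $p_k$ solves \eqref{single} by definition. For (LS), it solves \eqref{single} with $\sigma_k=0$ by the last part of Lemma~\ref{lstep}, which also shows that the first trial step length is one. For (TR), the step of Lemma~\ref{llin} with $u'=0$ satisfies $c_k+J_kn=0$, $n_y\ge-\xi\tau e$ and $\|n\|\le3M\le\xi\Delta_k$. Hence $J_kn_k=-c_k$. The solution of \eqref{single} with $\sigma_k=0$ has norm at most $3M\le\Delta_k$, so it is the step $p_k$.

\emph{The residual.} Since $c_k+J_kp_k=0$, convexity gives
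\[
c_+=g(x_k+p_x)-g_k-A_k^Tp_x\ge0,
\]
so the slack reset has no effect. The terms of degree $D$ in the constraints are invariant under rotation of $\zeta$ by $\vartheta$, and $\kappa=\bar\kappa(0)+O(s)$. Therefore $c_+=R_k^D(\bar c+O(s))$ for a vector $\bar c$ independent of $k$. Strict convexity of $R^D$ gives $\bar c^{(2)}>0$. For $k\ge1$ it follows that $\theta_+/\theta_k=r^D+O(s)$. For $k=0$ we have $\theta_0\ge s/2-O(s^D)$ and $\theta_+=O(s^D)$. In both cases $\theta_+\le q'\theta_k$.

\emph{Acceptance.} By \eqref{cost} and $\pred_k>0$,
\begin{equation}\label{bignu}
\nu_k\theta_k>\frac{\mu M^2}{16\gamma},\qquad \pred_k\le\nu_k\theta_k .
\end{equation}
Since $u\ge-\tau e$ and $m/M^2$ is small,
\[
\ared_k\ge(1-q')\nu_k\theta_k-\mu m\ln\frac1{1-\tau}-O(s)\ge\eta'\nu_k\theta_k .
\]
Thus (TR) and (SC) accept the step. The directional derivative of $\phi$ along the step is $G_k^Tp_k-\nu_k\theta_k$, and $-G_k^Tp_k\le\mu(2M+3\gamma)+O(s)$. For large $N$, \eqref{bignu} gives $\eta'\nu_k\theta_k\ge\eta(\nu_k\theta_k-G_k^Tp_k)$, so (LS) accepts it as well. By Lemma~\ref{lstep} the new iterate lies in $\mathcal Z_{k+1}$, which completes the induction.

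Both $R_k$ and $\theta_k$ tend to zero geometrically, and $y_k^{(1)}<\bar\omega R_k^{D+4}$. The identity $c^{(1)}=U+h_1-v+y^{(1)}$ then gives $v_k\to0$. Finally, $\nu_k\to\infty$ by \eqref{bignu}, and $E_k(\mu)>a\mu$ by Lemma~\ref{lhess}.
\end{proof}

\begin{remark}
The tangential trust region is often imposed in the form $\|p-n_k\|\le\hat\Delta_k$ with $\hat\Delta_k\ge(1-\xi)\Delta_k$. The same proof applies with $\bar\Delta=6M/\min\{\xi,1-\xi\}$. Second-order corrections that are triggered by a rejected step never come into play. LICQ fails at the origin, so Theorem~\ref{failure} is consistent with the theorem of \cite{BGN}.
\end{remark}

Restoring LICQ by a small perturbation does not restore a uniform iteration bound.

\begin{corollary}
Fix a starting point in $\mathcal Z$ and an integer $K$. There are arbitrarily small $\hat e\in\R^m$ such that the problem with constraints $g(x)+\hat e\le0$ satisfies LICQ at every feasible point, and yet each method in Theorem~\ref{failure} has $(x_k,y_k)\in\mathcal Z_k$ and $E_k(\mu)>a\mu$ for all $k\le K$.
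\end{corollary}

\begin{proof}
Sard's theorem, applied to every subset of the constraints, gives LICQ for almost every $\hat e$. The shift changes no derivative and adds terms $O(\|\hat e\|)$ to the linearized constraints. While $\|\hat e\|\le sR_k^{D+4}$, these are absorbed by the error terms of Lemma~\ref{llin}, and the proof of Theorem~\ref{failure} is unchanged. Since $R_{k+1}\ge rR_k/2$, it suffices to take $\|\hat e\|\le s\,((r/2)^KR_0)^{D+4}$.
\end{proof}

\begin{corollary}
Apply Algorithm 1 to \eqref{example} with bounded $\{B_k\}$, from any admissible starting point. Then $x_{k_j}\to x_*$, and property (I) of Theorem~\ref{complexity} is reached within $O(\epsilon^{-4})$ iterations.
\end{corollary}

\begin{proof}
Let $\bar Y=\max_{k\le K}\|y_k\|_\infty$. Inequality \eqref{thetalog} in the appendix uses only the lower bound on $f$, and gives $\theta_k\le C(1+|\ln\bar Y|)$ for $k\le K$. From $g_k\le\theta_ke$ we get $U(\zeta_k)-\theta_k\le v_k\le2+\theta_k$, so $\|x_k\|\le C(1+\theta_k)$. As $\|y_k\|\le\theta_k+\|g_k\|$, it follows that $\bar Y\le C(1+|\ln\bar Y|)^{D+4}$. Hence the iterates are bounded, and by \eqref{lengths} so are the trial points. Now (AS1)--(AS2) hold, and Theorems~\ref{complexity} and~\ref{overall} apply together with Remark~\ref{mfcq}.
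\end{proof}

\section{Conclusion}

The linear independence assumption in the theory of the trust-region interior-point method cannot be replaced by MFCQ, even together with convexity. Merging the two cubic subproblems of ARCBIP into one leads to the same failure. When they are kept separate, the cubic term ties the length of the normal step to the infeasibility it removes, and this yields global convergence and polynomial complexity without a constraint qualification.

Several questions remain. Theorem~\ref{failure} concerns the algorithms of Subsection~\ref{related}, with exact subproblem solutions and a sufficiently large initial radius, and makes no claim about any particular software. The degree and the number of constraints in the example depend on the parameters, and we do not know whether convex quadratic constraints suffice. The results of Section~3 assume bounded $B_k$, which may require truncating the exact Hessian on degenerate problems. We do not claim that the exponents $8$ and $4$ in Theorem~\ref{complexity} are sharp.

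\appendix
\section{Proofs of lemmas}

\subsection{Proof of Lemma~\ref{lsum}}

Fix $K$ and let $\bar Y=\max_{k\le K}\|y_k\|_\infty$. Let $\mu(k)$ be the barrier parameter of iteration $k$, with $\mu(-1)=\mu_0$. For $k\le K$ define
\[
\Phi_k=\frac1{\nu_{k-1}}\Big(f_k-f_{\rm low}+\mu(k-1)\sum_{i=1}^m\ln\frac{\bar Y}{y_k^{(i)}}\Big)+\theta_k .
\]
Both $f_k-f_{\rm low}$ and the logarithms are nonnegative. Hence increasing $\nu$ or decreasing $\mu$ does not increase this expression. For $k<K$ it follows that $\Phi_{k+1}\le\Phi_k$, and that $\Phi_{k+1}\le\Phi_k-\eta_1\pred_k/\nu_k$ if iteration $k$ is successful. In particular,
\begin{equation}\label{thetalog}
\theta_k\le\Phi_0\le C(1+|\ln\bar Y|)\qquad(k\le K).
\end{equation}
Since $\|y_k\|\le\theta_k+\|g_k\|$, we get $\bar Y\lesssim1+|\ln\bar Y|$, and so $\bar Y\lesssim1$. As $\bar Y\ge\|y_0\|_\infty$, also $\Phi_0\lesssim1$. Summing the decreases of $\Phi_k$ finishes the proof, since $K$ is arbitrary. \qed

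\subsection{Proof of Lemma~\ref{lcauchy}}

By Lemma~\ref{lsum}, $G_k$, $J_k$, $W_k$, $\theta_k$ and $\psi_k$ are bounded. If $\theta_k=0$, then $n_k=0$ and the estimates for the normal step are trivial. Otherwise, a step of length $z\le\xi\tau$ along $-J_k^Tc_k$ is feasible for \eqref{normal} and reduces its objective by at least $\psi_kz-Cz^2-C\sigma_kz^3$. Take for $z$ a small constant multiple of $\min\{\psi_k,\sqrt{\psi_k/\sigma_k}\}$. Condition (a) then gives
\[
X:=\tfrac12\theta_k^2-\tfrac12\|c_k+J_kn_k\|^2\gtrsim\sigma_k\|n_k\|^3+\ell_k(\psi_k).
\]
We also have $X\le\theta_k\npred_k$ and, by convexity, $X\le\psi_k\|n_k\|$. This proves the estimates for the normal step. They show that $n_k$ and $\hat\pi_k$ are bounded, and hence that $|\chi_k|\lesssim\|n_k\|$.

A step of length $z\le(1-\xi)\tau$ along $-P_k(G_k+W_kn_k)$ is feasible for \eqref{tangential}. The same argument gives $\tpred_k-\sigma_k\|t_k\|^3/3\gtrsim\ell_k(\hat\pi_k)$. Since $\tpred_k\le\hat\pi_k\|t_k\|+C\|t_k\|^2$, the bound on $\|t_k\|$ follows.

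For the last assertion, use Taylor's theorem for $f$ and $g$, the bound $|\ln(1+u)-u|\le u^2/(1-\tau)$ for $u\ge-\tau$, and $\nu_k\ge\nu_{-1}$. \qed

\subsection{Proof of Lemma~\ref{lcontrol}}

For bounded $z$ we have $\sigma_k\ell_k(z)^2=\min\{\sigma_kz^4,z^3\}\gtrsim z^4$. A weighted geometric mean of the two terms in \eqref{decrease} gives $\theta_k\npred_k\gtrsim\|n_k\|(\sigma_k\ell_k(\psi_k)^2)^{1/3}$. Thus, when $\theta_k>0$,
\begin{equation}\label{ratio1}
\|n_k\|\lesssim\theta_k\psi_k^{-4/3}\npred_k .
\end{equation}
In case (iii), \eqref{decrease} and \eqref{lengths} give the better estimate
\begin{equation}\label{ratio2}
\|n_k\|\lesssim\min\{\theta_k,\sqrt{\theta_k/\sigma_k}\}\lesssim\npred_k .
\end{equation}
In cases (ii) and (iii) we let $\epsilon_c\le1$ be a constant with $\psi_k\ge\epsilon_c\theta_k$.

\emph{Case 1: $\theta_k>\epsilon$.} Here $\psi_k\ge\epsilon_c\theta_k$, so \eqref{ratio1} gives $|\chi_k|\lesssim\epsilon^{-1/3}\epsilon_c^{-4/3}\npred_k$. This proves the first inequality of \eqref{control} in (i) and (ii), and \eqref{ratio2} proves it in (iii). The second inequality follows from
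\[
\npred_k\gtrsim\ell_k(\psi_k)/\theta_k\ge\epsilon_c^2\min\{\epsilon,\sqrt{\epsilon/\sigma_k}\}=\epsilon_c^2\ell_k(\epsilon)/\epsilon .
\]

In the remaining cases $\theta_k\le\epsilon$, and therefore $\pi_k>\epsilon$. Let $\gamma_0>0$ be a small constant.

\emph{Case 2: $\|n_k\|\le\gamma_0\ell_k(\epsilon)$.} Since $\ell_k(\epsilon)\le\epsilon$, we have $\hat\pi_k\ge\pi_k-C\|n_k\|\ge\epsilon/2$. Hence $\tpred_k\gtrsim\ell_k(\epsilon)$, with a constant independent of $\gamma_0$. For small $\gamma_0$ this gives $|\chi_k|\le\frac12\tpred_k$, and \eqref{control} holds for every $\Gamma$.

\emph{Case 3: $\|n_k\|>\gamma_0\ell_k(\epsilon)$.} Both $|\chi_k|$ and $\ell_k(\epsilon)$ are now $\lesssim\|n_k\|$, so it suffices to bound $\|n_k\|/\npred_k$. By \eqref{decrease},
\[
\theta_k\npred_k\gtrsim\sigma_k\|n_k\|^3\gtrsim\sigma_k\ell_k(\epsilon)^2\|n_k\|\gtrsim\epsilon^4\|n_k\| .
\]
The ratio is thus $\lesssim\theta_k\epsilon^{-4}\le\epsilon^{-3}$, which proves (i). In (ii), \eqref{ratio1} improves this to $\min\{\theta_k\epsilon^{-4},\theta_k^{-1/3}\}\le\epsilon^{-1}$. In (iii), use \eqref{ratio2}. \qed

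\subsection{Proof of Lemma~\ref{lcount}}

Let $k<K$. By \eqref{control}, $\tilde\nu_k\le\Gamma/(1-\delta)$, so $\nu_k\lesssim\Gamma$. We have both $\pred_k\ge\delta\nu_k\npred_k$ and $\pred_k\ge\frac12\tpred_k-\Gamma\npred_k$. Together these give
\[
\tpred_k+\Gamma\npred_k\le2\pred_k+\frac{3\Gamma}{\delta\nu_k}\pred_k\lesssim\frac{\Gamma}{\nu_k}\pred_k .
\]
Let $\Pi_k=\max\{\psi_k,\hat\pi_k,\epsilon\}$. From \eqref{decrease}, \eqref{control} and $\theta_k\lesssim1$ we obtain
\begin{equation}\label{predlow}
\pred_k/\nu_k\gtrsim\ell_k(\Pi_k)/\Gamma .
\end{equation}
If $\sigma_k\ge1/\epsilon$, then $\ell_k(\Pi_k)=\Pi_k^{3/2}\sigma_k^{-1/2}$, and $\|p_k\|^2\lesssim\Pi_k/\sigma_k$ by \eqref{lengths}. Lemma~\ref{lcauchy} then gives $1-\rho_k\lesssim\Gamma(\epsilon\sigma_k)^{-1/2}$. So $\rho_k\ge\eta_2$ whenever $\sigma_k$ exceeds a constant multiple of $\Gamma^2/\epsilon$, and therefore $\sigma_k\lesssim\Gamma^2/\epsilon$ for all $k\le K$.

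Now \eqref{predlow} gives $\pred_k/\nu_k\gtrsim\epsilon^2/\Gamma^2$. By Lemma~\ref{lsum}, the number $S$ of successful iterations before $K$ satisfies $S\lesssim\Gamma^2\epsilon^{-2}$. Finally, $\sigma_0\gamma_3^{S}\gamma_1^{K-S}\le\sigma_K\lesssim\Gamma^2/\epsilon$ gives the same bound for $K$. \qed

\subsection{Proof of Lemma~\ref{llin}}

The equation $c_k+J_kp=0$ says that $y_+=-g^{\lin}$. We have $y_+^{(j)}=y^{(j)}(1+u^{(j)})$. With $\bar y=\frac13\sum_jy_+^{(j)}$, the equation is equivalent to
\begin{equation}\label{system}
h_j^{\lin}=\bar y-y_+^{(j)}\ \ (j=1,2),\qquad v_+=U^{\lin}+\bar y,\qquad y_+^{(3+i)}=\bar y-b_i^{\lin},\qquad y_+^{(m)}=2-v_+ .
\end{equation}
Let $\alpha'=\alpha-k\vartheta$. After division by $R^{d_j}$, the first two equations form a linear system for $\kappa$. By \eqref{first}, its matrix has rows $(d_jH_j(\alpha'),H_j'(\alpha'))$. At $\alpha'=0$ the determinant is
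\[
d_1L_2(0)-d_2L_1(0)=\frac{2}{r\sin\vartheta}\ne0 ,
\]
so the inverse is bounded for small $s$. Hence $u'$ determines $\kappa$, and then all of $p$. Since $y^{(j)}=\omega^{(j)}R^{D+4}$, we get $\partial\kappa/\partial u^{(j)}=O(R^2)\omega^{(j)}$. Differentiating the other equations in \eqref{system} gives \eqref{derivs}.

Now let $u'\in[-\tau,2\gamma]^3$. Then $0<\bar y<(1+2\gamma)\bar\omega R^{D+4}$, and $h_j^{\lin}/R^{d_j}=O(s^2)$ for $j=1,2$. By \eqref{first} and \eqref{match}, the step $\bar\kappa(\alpha')$ also makes $h_j^{\lin}/R^{d_j}=O(s^2)$. Therefore $\kappa=\bar\kappa(\alpha')+O(s^2)$. Together with $U^{\lin}=O(R^D)$, this gives \eqref{spiral} and $(p_x,u^{(m)})=O(s)$.

By \eqref{first} and \eqref{interp}, $-b_i^{\lin}=R^{D+4}(qT_{i-k-1}+O(s))$. Since $r^{D+4}=q$, we obtain \eqref{saw} and
\begin{equation}\label{ratio}
1+u^{(3+i)}=\frac{qT_{i-k-1}+\bar y/R^{D+4}+O(s)}{\omega^{(3+i)}} .
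\end{equation}
For $i=i_*$ we have $T_{i-k}=1$ and $T_{i-k-1}=M$. For every other $i$ we have $qT_{i-k-1}=\beta T_{i-k}$. Thus \eqref{ratio} equals $qM$ in the first case and $\beta$ in the second, up to a relative error that is arbitrarily small when $N$ is large and $s$ is small. As $q\in(3/4,1)$ and $1-\xi\tau<\beta<1$, this proves \eqref{jump}. Finally, $\|p\|^2\le4M^2+12\gamma^2+N+O(s)\le9M^2$. \qed

\subsection{Proof of Lemma~\ref{lhess}}

Write $P_kG_k=(\hat d,\hat u)$. This vector is $O(1)$ and lies in the null space of $J_k$. By Lemma~\ref{llin} it equals $\sum_j\hat u^{(j)}\partial p/\partial u^{(j)}$, so \eqref{derivs} gives $\|\hat d\|=O(s)\|\hat u\|$ and $|\hat u^{(3+i)}|\le\bar\omega\|\hat u\|$. Moreover,
\[
\|\hat u\|^2\le G_k^TP_kG_k\le(\mu\sqrt m+O(s))\|\hat u\| .
\]
Since $\sqrt m\,\bar\omega$ is small, $|\hat u^{(3+i)}|<\mu$. By \eqref{proj}, the numbers
\[
\tilde\lambda_i:=R^{D+4}\lambda^{(3+i)}=(\mu+\hat u^{(3+i)})/\omega^{(3+i)}
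\]
are positive and $O(1)$, and $\lambda^{(m)}=O(1)$. The $v$-component of $\hat d=\nabla f+A\lambda$ now shows that $\bar\lambda:=\sum_{l<m}\lambda^{(l)}=O(1)$.

If $\pi_k\le a\mu$, then all multipliers are positive and $\bar\lambda\ge(1-a)\mu/y^{(1)}\ge(1-a)\mu/(\bar\omega s^{D+4})$. This is impossible for small $s$, so $\pi_k>a\mu$.

If $\|B_k\|\le\gamma_B$, the other assertions hold with $B''=0$. For the exact Hessian, $B'=I$ and
\[
B''=\bar\lambda\nabla^2U+\sum_{j=1}^2(\lambda^{(j)}-\lambda^{(3)})\nabla^2h_j+\sum_{i=1}^N\lambda^{(3+i)}\nabla^2b_i .
\]
Put $\lambda_j'=R^{d_j}(\lambda^{(j)}-\lambda^{(3)})$ for $j=1,2$. Multiply the $\zeta$-component of $\hat d=\nabla f+A\lambda$ by $R$ and write it in polar coordinates. The result is
\[
\sum_{j=1}^2\lambda_j'\,\big(d_jH_j(\alpha),H_j'(\alpha)\big)+\sum_{i=1}^N\tilde\lambda_i\,\big(0,V_i'(k\vartheta)\big)=O(s).
\]
The matrix of this system was inverted in the proof of Lemma~\ref{llin}. Hence $|\lambda_1'|+|\lambda_2'|\le C_1\sum_i\tilde\lambda_i+O(s)$, where $C_1$ depends only on $N$, $\beta$ and $q$. In particular $\|B''\|=O(R^{-2})$. By \eqref{second}, \eqref{interp} and $\kappa=\bar\kappa(0)+O(s)$,
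\[
p_\zeta^TB''p_\zeta\ge\big(\Lambda r^2\sin^2\vartheta-C_2\big)\sum_{i=1}^N\tilde\lambda_i-O(s),
\]
where $C_2$ also depends only on $N$, $\beta$ and $q$. We take $\Lambda=C_2/(r\sin\vartheta)^2$. \qed

\subsection{Proof of Lemma~\ref{lstep}}

By Lemma~\ref{llin}, the objective of \eqref{single} is a function $\Psi$ of $u'$. By \eqref{derivs} and Lemma~\ref{lhess}, the Hessian of its quadratic part is at least $(\mu/\gamma-O(s))I$. Thus $\Psi$ is strongly convex. We first minimize it over the box $[-\tau,2\gamma]^3$.

Put $\hat w^{(l)}=w^{(l)}+\sigma_k\|p\|/\mu$ and $\underline w=\min_l\hat w^{(l)}$. Then $\underline w\ge1/\gamma$ and $\hat w^{(l)}\le\gamma^2\underline w$ for all $l$. On the box, Lemmas~\ref{llin} and~\ref{lhess} give
\begin{equation}\label{gradient}
\frac1\mu\frac{\partial\Psi}{\partial u^{(j)}}=\hat w^{(j)}u^{(j)}-1+\omega^{(j)}F_j,\qquad
F_j=\sum_{i=1}^N\frac{\hat w^{(3+i)}u^{(3+i)}-1}{3\omega^{(3+i)}}+O(s)\,\underline w .
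\end{equation}
We may assume that $\bar\omega\le1/20$. By \eqref{jump}, the term $i=i_*$ of the sum is at least $\underline w(M/2-\gamma)/3.3$, and each other term is at least $-\gamma^2\underline w$. Since $N/M$ is small, $F_j\ge\underline wM/8$.

At the minimizer over the box, either $u^{(j)}=-\tau$ or $\partial\Psi/\partial u^{(j)}\le0$. Hence
\begin{equation}\label{trap}
u^{(j)}\le\max\Big\{-\tau,\ \gamma-\frac{M\omega^{(j)}}{8\gamma^2}\Big\}\le\gamma .
\end{equation}
The upper bounds of the box are therefore inactive. By Lemma~\ref{llin}, the bounds $u^{(l)}\ge-\tau$ with $l>3$ hold strictly. Convexity now shows that this point is the unique solution of \eqref{single}.

We have $\omega_+^{(j)}=\omega^{(j)}(1+u^{(j)})/(q+O(s))$. If $\omega^{(j)}\ge8\gamma^2(1+\gamma)/M$, then \eqref{trap} gives $u^{(j)}=-\tau$, and $\omega_+^{(j)}<\omega^{(j)}$ because $1-\tau<q$. Otherwise $\omega_+^{(j)}<2(1+\gamma)\omega^{(j)}<\bar\omega$. In both cases $0<\omega_+^{(j)}<\bar\omega$. Together with \eqref{spiral} and \eqref{saw}, this places the trial point in $\mathcal Z_{k+1}$.

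The terms of $Q_k(p)$ that involve $p_x$ sum to at least $-O(s)$, by Lemma~\ref{lhess}. Each slack contributes at least $\mu(-u^{(l)}+(u^{(l)})^2/(2\gamma))\ge-\mu\gamma/2$. Using $u^{(3+i_*)}\ge M/2\ge\gamma$ for one of them, we get
\[
Q_k(p)\ge\mu\Big(\frac{M^2}{8\gamma}-\frac M2-\frac{m\gamma}2\Big)-O(s)\ge\frac{\mu M^2}{16\gamma}.
\]

Finally, let $\Omega_k=I$ and $\sigma_k=0$. By \eqref{ratio} and \eqref{gradient}, $F_j=(qM/3)(1+\varsigma_j)$, where $|\varsigma_j|$ is arbitrarily small when $N$ is large and $s$ is small. With $z=qM\omega^{(j)}/3\in\mathcal I$, the optimality conditions give
\[
u^{(j)}=\max\{-\tau,\ 1-z(1+\varsigma_j)\},\qquad z_+=\frac{z(1+u^{(j)})}{q+O(s)} .
\]
The interval $\mathcal I$ was fixed before $N$. Its defining properties therefore give $u^{(j)}>-\tau$ and $z_+\in\mathcal I$. As no bound is active, $u'$ is the unconstrained minimizer of $\Psi$. \qed

\end{document}
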